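# A Trichotomy for Trans-Causalizing Bayesian Networks over Finite Sets of Deterministic Gates

Claude

*Autonomous unpublished manuscript*

***Abstract*—Causal independence models combine noisy contributions of causes through a tree of gates. Trans-causalization turns the tree into a compact Bayesian network segment. However, the segment follows the gate tree, and can force exponential junction trees even when the network skeleton has tree-width 2. We determine when this can be avoided, for every finite set of deterministic gates over finite domains. Each such set is *bounded*, *logarithmic*, or *wild*, and its class is decidable. In the first two classes, O(log n) adaptively chosen OR and modular-sum tests on the contributions of n causes determine the effect. A network of skeleton tree-width w and domain size κ then converts exactly into an ordinary Bayesian network whose junction tree clusters have (κn)^{O(w)} configurations. In the wild class, exact inference is #P-hard at tree-width 2, and some such networks need exponential clusters even with negative potentials. The classes have worst-partition communication complexity O(1), Θ(log n), and Θ(n), which extends the trichotomy of Tesson and Thérien from words to trees. All constants depend on the gate set. (Keywords: Bayesian networks, Causal independence models, Tree automata, Communication complexity)**

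## I. Introduction

A Bayesian network (BN) [1] represents a joint probability distribution (JPD) by a directed acyclic graph and one conditional probability table (CPT) per variable. Junction tree inference places each variable in a cluster with all its parents. Hence, one large family makes inference expensive, even when the *skeleton* (the graph with directions ignored) is nearly a tree.

Causal independence models [2], [3] address large families. Each cause makes an independent noisy contribution, and deterministic gates combine the contributions into the effect. Noisy-OR and noisy-MAX use one kind of gate. Non-Impeding Noisy-AND Tree (NAT) models [4] use two, nested in a tree. Multiplicative factorization [5] exploits NAT models through potentials that may be negative. Trans-causalization, due to Xiang and Loker [6], exploits them through auxiliary variables, and yields an ordinary BN of polynomial space.

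Polynomial space does not guarantee efficient inference. One would like the cost to be governed by the tree-width of the skeleton, whatever the family sizes. Sufficient conditions are known. Rosenkrantz et al. [7] treat CPTs that are symmetric within a bounded number of parent groups. De Colnet et al. [8] treat constraints with boundedly many subfunctions on every subset of variables.

We give a necessary and sufficient condition for every finite set of deterministic gates over finite domains. There are three main results.

First, all tractable gate sets share a normal form. The effect is computed by a decision tree of logarithmic depth, whose tests are ORs and modular sums of contributions. This yields a new trans-causalization, with polynomial junction trees on all skeletons of bounded tree-width.

Second, every other gate set makes exact inference #P-hard on skeletons of tree-width 2. It also requires exponential junction trees in the worst case, without any complexity assumption and with negative potentials allowed.

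Third, the tractable gate sets split further, according to whether the communication needed across a partition of the causes is constant or logarithmic.

The closest earlier result is due to Tesson and Thérien [9]. They showed that evaluating products in a finite monoid has deterministic communication complexity $O(1)$, $\Theta(\log n)$, or $\Theta(n)$. This is the case of one associative gate with an identity. Their protocols use the left-to-right order of a word. We allow several gates, arbitrary trees, and no associativity or identity, and we use a different protocol.

Our proofs draw on the relation between triangular representations and locally trivial semigroups [10], and on ambiguity patterns of tree automata [11]. The extraction of independent links in Lemma 2 is related to rank arguments for matrix product states [12].

Section II fixes the setting, and Section III outlines the approach. Sections IV through VI establish the normal form. Section VII proves the trichotomy, Section VIII extends it to BNs, and Section IX applies it to NAT models. Proofs of lemmas appear in the Supplementary Materials.

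## II. Background on Gate Models

*Definition 1:* A *gate set* $\Gamma$ has finitely many types $\tau$, each with a nonempty finite domain $D_\tau$, and finitely many gates $g:D_{\tau_1}\times D_{\tau_2}\to D_\tau$. Some types are designated as cause types, and some as effect types. A *gate tree* $T$ is an ordered binary tree of gates with matching types, whose leaves have cause types and whose root has an effect type. It computes a function $f_T$ of the leaf values.

We draw the root on top. Gates with more inputs can be made binary by adding types for tuples, and unary gates can be absorbed by adjacent gates. Types can also impose any restriction on topologies that a finite tree automaton can check.

A *$\Gamma$-model* over an effect $e$ and causes $c_1,\dots,c_n$ consists of a gate tree with $n$ leaves and a CPT $P(z_i\mid c_i)$ for each leaf. The *contributions* $z_i$ are drawn independently given the causes, and $e=f_T(z_1,\dots,z_n)$. In a *$\Gamma$-modeled BN*, each variable has either a $\Gamma$-model or a tabular CPT with at most two parents. Parameters are rational.

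Throughout, $\Gamma$ is fixed, $d$ is its largest domain size, and $q=d!$. Thus $s^q$ is idempotent for every map $s$ from a domain to itself. We write $[\cdot]$ for the indicator of a condition.

A *cut* of $T$ is a partition $(X,Y)$ of its leaves. Configurations $x,x'$ of $X$ are *equivalent* if $f_T(x,y)=f_T(x',y)$ for every configuration $y$ of $Y$. The *rank* of the cut is the largest rank of a matrix $[f_T(x,y)=e^*]$, over effect values $e^*$.

Suppose that one party knows $x$ and another knows $y$. Let $CC_\Gamma(n)$ be the number of bits they must exchange to compute $f_T$ deterministically, maximized over gate trees with at most $n$ leaves and over cuts. A cut of rank $r$ requires at least $\log_2 r$ bits [13].

A *junction tree representation* of a JPD is a junction tree of real potentials, possibly with hidden variables, whose product marginalizes to the JPD. Its *cluster size* is the largest number of configurations of a cluster.

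## III. Motivation & Overview

Trans-causalization [6] keeps the nesting of gates. That nesting may conflict with the rest of the network. A commutative and associative gate causes no conflict, since its inputs can be combined along any tree. We therefore try to replace a gate tree by a few rounds of commutative combination.

*Definition 2:* Let $\Omega$ consist of $0$ and the $q$th roots of unity. A *test* on a set of leaves is a function
$$\varphi(z)=\prod_i\varphi_i(z_i),\qquad \varphi_i(z_i)\in\Omega .$$
A *test tree* is a decision tree that branches on values of tests and outputs an effect value.

A test reports whether some contribution lies in a designated set, which is an OR. If none does, it reports a sum modulo $q$. Later tests depend on earlier answers, in the manner of context-specific independence [14].

The construction has three levels. At the zone level, we summarize a connected part of the gate tree by a constant number of tests. At the model level, we show that only boundedly many zones can matter beyond their summaries, provided that $\Gamma$ meets an algebraic condition. Repeatedly halving those zones gives a shallow test tree. At the BN level, we evaluate each test along a tree decomposition of the skeleton.

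Table I summarizes the outcome. Here $w$ is the skeleton tree-width, $\kappa$ is the largest domain size, and $n$ is the largest number of causes per effect.

**TABLE I. Classes of gate sets**

| Class | $CC_\Gamma(n)$ | Worst-case cluster size | Example |
|---|---|---|---|
| Bounded | $O(1)$ | $\kappa^{O(w)}$ | Noisy-MAX |
| Logarithmic | $\Theta(\log n)$ | $(\kappa n)^{O(w)}$ | Chain NATs |
| Wild | $\Theta(n)$ | Exponential at $w=2$ | General NATs |

## IV. Zones and Signatures

Let $T_u$ be the subtree at node $u$. A *context* is $T_u$ with $T_v$ removed, where $v$ is a proper descendant of $u$, called the *hole*. A *zone* is a subtree or a context.

A configuration of the leaves of a zone determines its *map*. For a subtree, the map is the value at its top. For a context, it is the function from the value at the hole to the value at the top. Let $S_Z$ be the set of maps of zone $Z$, so that $|S_Z|\le d^d$. We write $CZ$ for the result of plugging $Z$ into the hole of $C$.

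*Definition 3:* A test on the leaves of a zone is *visible* if the map of the zone determines its value. The *signature* of a zone configuration lists the values of all visible tests.

A zone has at most $(q+1)^{d^d}$ visible tests, counted as functions, however many leaves it has.

A *division* of $T$ partitions its nodes into zones and single gates, called *pieces*. Lemma 1 collects the properties needed to refine a division.

*Lemma 1:*

(a) The signature of a single leaf determines its value.

(b) If a zone is a union of pieces, its signature is determined by the signatures of the zones among those pieces.

(c) A zone with $m\ge2$ nodes can be partitioned into at most two single gates and at most five zones, each with at most $m/2$ nodes.

## V. Tame and Wild Gate Sets

The classification depends on contexts that can be repeated.

*Definition 4:* A *pump* consists of a gate tree $OCR$, a map $o\in S_O$, a value $r\in S_R$, and an effect value $e^*$. Here $R$ is a subtree, and $O$ is a context or is empty (with the identity as its map). The context $C$ has the same type at its top and hole, and satisfies $S_CS_C=S_C$.

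Let $D$ be the domain at the hole of $C$. Consider the vector space with basis $D$ over the field of algebraic numbers. Each $s\in S_C$ acts linearly on it, sending basis vector $a$ to $s(a)$. Let $\lambda$ be the linear form with $\lambda(a)=[o(a)=e^*]$, and define
$$U_1=\operatorname{span}\{sr:s\in S_C\},\qquad U_0=\{\xi\in U_1:\lambda(s\xi)=0\ \text{for all } s\in S_C\}.\tag{1}$$
Both spaces are invariant under $S_C$.

The *factors* of the pump are the successive quotients in a maximal chain of invariant subspaces from $U_0$ to $U_1$. By the Jordan–Hölder theorem, they do not depend on the chain, up to order and isomorphism. On a factor of dimension one, each $s$ acts by a scalar $\chi(s)$.

*Definition 5:* A pump is *tame* if every factor has dimension one and, for each factor, the function
$$z\mapsto\chi(\text{map of } C \text{ under } z)$$
is a test. A gate set is *tame* if all its pumps are tame, and is *wild* otherwise.

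The tests in Definition 5 are visible on $C$ by construction.

Lemma 2 shows that a wild gate set can carry many independent links across one cut. A *combination* is a formal linear combination of configurations, with algebraic coefficients. Functions of configurations are extended multilinearly to combinations.

*Lemma 2:* If $\Gamma$ is wild, there exist

- contexts $O',C'$, a subtree $R'$, and an effect value $e^*$;
- a partition $(X,Y)$ of the leaves of $C'$; and
- combinations $\bar o$ on $O'$, $\bar r$ on $R'$, $x_0,x_1$ on $X$, and $y_0,y_1$ on $Y$,

with the following property. For every $k\ge1$, $T_k=O'(C')^kR'$ is a gate tree, and $F_k=[f_{T_k}=e^*]$ satisfies
$$F_k(\bar o;\,x_{a_1},y_{b_1};\dots;x_{a_k},y_{b_k};\,\bar r)=\prod_{j=1}^k[a_j=b_j]\qquad(a,b\in\{0,1\}^k).\tag{2}$$

For tame gate sets, we need a fact about triangular matrices. It is a special case of the theory in [10], and we include a direct proof.

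*Lemma 3:* Let $F$ be a finite set of upper triangular complex matrices with a common diagonal, such that $FF=F$. Then $usv=uv$ for all $u,s,v\in F$.

## VI. Test Trees for Tame Gate Sets

Fix a division and a signature for each of its zones. A configuration of all leaves is *admissible* if it has these signatures. The admissible configurations form a Cartesian product over the zones. A zone is *relevant* if two admissible configurations that differ only in that zone give different effect values.

Theorem 1 is the central step. Its bound does not depend on the gate tree or on the number of zones.

*Theorem 1:* For every tame $\Gamma$, there is a constant $K$ such that every division of every gate tree, with any signatures, has at most $K$ relevant zones.

*Proof:* The pieces form a tree in which each piece has at most two children. For the top node $u$ of a piece, let $\nu(u)$ count the relevant zones within $T_u$. Descend from the root, always moving to a child piece with the largest $\nu$. Each step reduces $\nu+1$ by a factor of at most two, and the descent ends with $\nu\le1$.

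Hence, if there are sufficiently many relevant zones, $\nu$ takes arbitrarily many values on this path. Choose one node for each value. The context between any two chosen nodes is a union of pieces, and contains a relevant zone.

Color each pair of chosen nodes by their types, the set of all maps of the context between them, and the set of its maps under admissible configurations. The number of colors depends only on $\Gamma$. By Ramsey's theorem, some four nodes have all their pairs colored alike. They decompose the tree as
$$T=OC_1C_2C_3R.$$
The three contexts have the same type at both ends, the same set $S$ of maps, and the same set $F\subseteq S$ of admissible maps. Since $C_1C_2$ has these sets too, $SS=S$ and $FF=F$.

The context $C_2$ contains a relevant zone. Therefore, there are $o\in S_O$, $r\in S_R$, and $u,s,s',v\in F$ with $o(usvr)\ne o(us'vr)$. Put $e^*=o(usvr)$, and consider the pump $OC_2R$ with these $o,r,e^*$. Then
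$$\lambda(usvr)=1,\qquad \lambda(us'vr)=0.\tag{3}$$

Since the pump is tame, $S$ acts on $U_1/U_0$ by upper triangular matrices in a suitable basis. Each diagonal entry is a visible test of $C_2$. By Lemma 1(b), it is constant over admissible configurations. Thus the matrices of $F$ have a common diagonal, and Lemma 3 applies to them.

Using $FF=F$, write $u=u_1u_2$ and $v=v_2v_1$ with all four maps in $F$. The maps $u_2sv_2$ and $u_2s'v_2$ agree on $U_1/U_0$. Since $v_1r\in U_1$,
$$(u_2sv_2-u_2s'v_2)\,v_1r\in U_0 .$$
By Eqn. (1), applying $u_1$ and then $\lambda$ to this vector gives zero. This contradicts Eqn. (3). □

Theorem 2 turns this bound into the normal form.

*Theorem 2:* Let $\Gamma$ be tame. For every gate tree $T$ with $n\ge2$ leaves, $f_T$ is computed by a test tree of depth $O(\log n)$, which can be constructed in time polynomial in $n$.

*Proof:* Begin with $T$ as the only zone, and query its signature. In each round, split every relevant zone by Lemma 1(c), and query the signatures of the new zones. Stop when no zone is relevant.

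At that point, $f_T$ is constant on admissible configurations, since any two of them are connected by changing one zone at a time. The actual configuration is admissible, so we output this constant.

By Lemma 1(b), the admissible set only shrinks. Hence, a zone that is not relevant never becomes relevant. After $j$ rounds, each relevant zone has at most $(2n-1)/2^j$ nodes. A zone with one node is a leaf, and is not relevant by Lemma 1(a). So there are at most $\log_2(2n)$ rounds. By Theorem 1, each round uses at most $5K(q+1)^{d^d}$ tests.

The test tree has constant branching, and therefore polynomially many nodes. It remains to compute each step efficiently.

To list the visible tests of $Z$, try each of the boundedly many functions from $S_Z$ to $\Omega$, viewed as a function $\varphi$ of configurations. The zero function is a test. Otherwise, find $z^0$ with $\varphi(z^0)\ne0$. Then $\varphi$ is a test exactly when, for all $z$,
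$$\varphi(z)=\varphi(z^0)\prod_i\frac{\varphi(z^0\text{ with } z^0_i \text{ replaced by } z_i)}{\varphi(z^0)}.\tag{4}$$
One bottom-up pass finds $z^0$. Another checks Eqn. (4), by listing all attainable pairs of a map and a partial product.

Finally, a signature specifies a set of allowed maps for its zone. Relevance is therefore decided by a bottom-up pass over pairs of values. □

## VII. The Trichotomy

*Definition 6:* A gate set is *bounded* if the number of equivalence classes of configurations of $X$ is bounded over all gate trees and cuts $(X,Y)$. It is *logarithmic* if it is tame and not bounded.

The next two lemmas exclude growth between constant and logarithmic. Lemma 4 finds inequivalent configurations of a regular shape. Configurations of stacked zones are written from top to bottom.

*Lemma 4:* Suppose that $\Gamma$ is not bounded. Then there exist $O,C,R$, each with a set of marked leaves, and configurations $p_O,p_0,p_1,p_2,p_R$ of marked leaves, with the following property. For every $m\ge1$, $OC^mR$ is a gate tree, and the configurations
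$$p_O\;p_0^{\,i-1}\;p_1\;p_2^{\,m-i}\;p_R\qquad(i=1,\dots,m)\tag{5}$$
of its marked leaves are pairwise inequivalent.

A matrix with $m$ distinct rows may have rank only about $\log_2 m$. Lemma 5 shows that linear rank can nevertheless be attained.

*Lemma 5:* If $\Gamma$ is not bounded, then for every $k$ some gate tree with $O(k)$ leaves has a cut of rank at least $k$.

*Theorem 3:* Every gate set is exactly one of bounded, logarithmic, and wild. In these classes, $CC_\Gamma(n)$ is $O(1)$, $\Theta(\log n)$, and $\Theta(n)$, respectively. The class can be decided from $\Gamma$.

*Proof:* If $\Gamma$ is wild, Eqn. (2) gives cuts of rank at least $2^k$ on $O(k)$ leaves. So $CC_\Gamma(n)=\Omega(n)$, and $\Gamma$ is not bounded. The upper bound $O(n)$ is immediate. The three classes are thus disjoint and exhaustive.

If $\Gamma$ is bounded, one party sends its equivalence class, and the other returns the effect value. If $\Gamma$ is logarithmic, the parties follow the test tree of Theorem 2, exchanging their partial products for each test. This takes $O(\log n)$ bits, and Lemma 5 gives the matching lower bound.

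To decide tameness, define the *profile* of a zone $Z$ as its end types, the set $S_Z$, and the set of functions $S_Z\to\Omega$ that give visible tests. There are finitely many possible profiles.

Every zone is built from leaves by three operations: joining two subtrees at a gate, joining a subtree and a hole at a gate, and stacking two contexts. By the proof of Lemma 1(b), a function of the resulting map is a test exactly when it is a product of visible tests of the parts. Thus the profiles of the parts determine the profile of the result, and all attainable profiles can be computed by closure.

Tameness of a pump depends only on the profiles of $O,C,R$ and on $o,r,e^*$. It can be checked by finding common eigenvectors over the algebraic numbers. Hence, tameness of $\Gamma$ is decidable.

To decide boundedness, take the automaton in the proof of Lemma 4. Let it guess the values of the marked leaves, recording each guess in the state at that leaf. Its accepting runs on $(T,X)$ correspond bijectively to the equivalence classes. Whether a tree automaton has boundedly many accepting runs is decidable [11]. □

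## VIII. Trans-Causalization of Γ-Modeled BNs

Consider a $\Gamma$-modeled BN with domain sizes at most $\kappa\ge2$, at most $n\ge2$ causes per effect, and skeleton tree-width at most $w\ge1$. Theorem 4 gives an exact conversion that follows the skeleton.

*Theorem 4:* If $\Gamma$ is tame, the BN can be converted into an ordinary BN that has the same JPD over the original variables and a junction tree of cluster size $(\kappa n)^{O(w)}$. All added variables other than contributions are deterministic. Conversion and exact inference take time $(\kappa n)^{O(w)}$ times a polynomial in the input size. If $\Gamma$ is bounded, $(\kappa n)^{O(w)}$ can be replaced by $\kappa^{O(w)}$.

*Proof:* Compute a tree decomposition of the skeleton of width $O(w)$, in time $2^{O(w)}$ times a polynomial [15]. By duplicating bags, make it rooted and binary, and assign each arc to its own leaf bag containing both ends.

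Fix an effect $e$ with a $\Gamma$-model. The bags containing $e$ form a subtree $B_e$. Add each contribution $z_i$ as a child of $c_i$. Pad the test tree of Theorem 2 with constant tests to a uniform depth $L=O(\log n)$.

For each round $\ell\le L$ and each bag $t\in B_e$, add a deterministic variable $y_{\ell,t}$ with domain $\Omega$. Write $a_\ell$ for this variable at the top bag of $B_e$.

- If $t$ is assigned the arc from $c_i$ to $e$, set $y_{\ell,t}=\varphi_i(z_i)$. Here $\varphi$ is the test selected by $a_1,\dots,a_{\ell-1}$.
- Otherwise, set $y_{\ell,t}$ to the product of $y_{\ell,t'}$ over the children $t'$ of $t$ in $B_e$. An empty product is 1.

Replace the parents of $e$ by $a_1,\dots,a_L$, and let $e$ be the output of the test tree. By induction, $a_\ell$ is the answer to the $\ell$th test. Hence, $e=f_T(z)$, and marginalizing the added variables restores the original CPT. The new graph is acyclic, and the JPD is preserved.

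To each bag $t\in B_e$, add all $a_\ell$, all $y_{\ell,t}$, and the variables $y_{\ell,t'}$ of its children in $B_e$. These are at most $4L$ variables. Add $z_i$ to the leaf bag of its arc. For each tabular variable, add its parents to every bag that originally contained it.

Every family now lies in a bag, and the bags containing any given variable are connected. We thus have a junction tree of cluster size at most
$$d\,\kappa^{O(w)}(q+1)^{O(wL)}=(\kappa n)^{O(w)}.$$

If $\Gamma$ is bounded, use instead one variable $y_t$ per bag of $B_e$. Its value is the equivalence class of the configuration of contributions assigned at or below $t$. The classes at the children determine the class at $t$, since equivalent configurations can be substituted one at a time. The class at the top determines $e$.

These variables have bounded domains, giving cluster size $\kappa^{O(w)}$. Their CPTs are built bottom-up from class representatives. Equivalence of two representatives is checked by a pass over pairs of values in the gate tree. □

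Theorem 5 shows that no other choice of hidden variables or potentials achieves this for a wild gate set.

*Theorem 5:* Let $\Gamma$ be wild. There is a family of $\Gamma$-modeled BNs, each with bounded domain sizes, a single $\Gamma$-model, and skeleton tree-width at most 2, such that the following hold.

(a) Computing the marginal of the effect is #P-hard under polynomial-time Turing reductions.

(b) For infinitely many $N$, the family contains a BN with $N$ variables all of whose junction tree representations have cluster size $2^{\Omega(N)}$.

*Proof:* Let $H$ be a 3-regular bipartite graph with $k$ edges. Take $T_k$ from Lemma 2, and associate the $j$th copy of $C'$ with the $j$th edge. Give the $X$-leaves of that copy to the left endpoint, and its $Y$-leaves to the right endpoint. Give the leaves of $O'$ and $R'$ to one chosen vertex.

For each vertex $v$, create a parentless variable $h_v$ that ranges over configurations of its leaves. Each cause $c_i$ copies its coordinate from the appropriate $h_v$, and $z_i=c_i$. The effect is $e=f_{T_k}(z)$. The BN has $\Theta(k)$ variables, with bounded domains. Deleting $e$ leaves a forest, so the skeleton has tree-width at most 2.

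(a) For weight functions $\theta_v$, define
$$Z(\theta)=\sum_h F_k(h)\prod_v\theta_v(h_v).$$
If the weights are positive integers, normalize them into priors. Then $Z(\theta)$ is $P(e=e^*)$ times a known integer.

Now let $\theta_v$ at each left vertex be the coefficients of
$$x_1\otimes x_0\otimes x_0+x_0\otimes x_1\otimes x_0+x_0\otimes x_0\otimes x_1 .$$
Use $y_0,y_1$ likewise at each right vertex, and include the factors $\bar o$ and $\bar r$ at the chosen vertex. By Eqn. (2), $Z(\theta)$ is the number of perfect matchings of $H$. Computing this number is #P-hard [16].

These weights come from a fixed finite set of algebraic numbers. Following the interpolation method [17], replace each member of the set by an indeterminate. Then $Z$ becomes an integer polynomial of degree $O(k)$ in a constant number of variables. Its values at polynomially many positive integer points determine it. We obtain those values by inference, interpolate, and evaluate in a fixed number field.

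(b) Choose $H$ from an infinite family of 3-regular bipartite expanders [18], and use uniform priors. Then $P(h,e=e^*)$ is a positive constant times $F_k(h)$.

Any junction tree representation has a cluster $Q$ such that each branch at $Q$ contains, outside $Q$, at most half of the variables $h_v$. Group these variables by branch, and treat each one in $Q$ as its own group. The groups can be divided into two sides, each with at least a third of the variables $h_v$.

For a fixed configuration of $Q$, the sum over the remaining variables factors across the two sides. Hence, $F_k$, viewed as a matrix between the sides, has rank at most the number of configurations of $Q$.

Applying the combinations of Lemma 2 at each vertex cannot increase this rank. By Eqn. (2), it yields rank $2^c$, where $c$ counts the edges of $H$ between the sides. Expansion gives $c=\Omega(k)$. □

## IX. Application to NAT Models

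Fix an effect domain $\{e^0,\dots,e^\eta\}$ with $\eta\ge1$. Xiang and Loker [6] add a value *aaci*, which indicates that all contributing causes are inactive. They show that a NAT model is computed by MAX gates (dual) and MIN gates (direct) that ignore this value. At the root, *aaci* is read as $e^0$. These gates form a gate set.

**Noisy-MAX is bounded.** Its gate is commutative and associative, so the combined value of $X$ determines the equivalence class.

**General NAT models are wild.** Let one direct gate combine $k$ dual gates with two inputs each. On contributions in $\{e^0,e^1\}$, the indicator of $e=e^1$ has the form $\prod_{j=1}^k(x_j\vee y_j)$. It has rank $2^k$, which Theorem 3 permits only for wild gate sets. The models in Theorem 5 are then NAT models: *aaci* serves as the inactive cause value, and all single-causal probabilities are 0 or 1.

**Chain NATs are logarithmic.** In a *chain NAT*, each gate receives input from at most one other gate. Types express this restriction.

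For a threshold $e^j$ with $j\ge1$, call a contribution other than *aaci* a success if it is at least $e^j$, and a failure otherwise. A success entering a dual gate is *decisive*, and so is a failure entering a direct gate. The topmost decisive contribution determines whether $e\ge e^j$. If there is none, the lowest contribution other than *aaci* does. If all contributions are *aaci*, then $e=e^0$.

Two binary searches with OR tests thus suffice for each threshold, so the gate set is tame by Theorem 3. To see that it is not bounded, let the gates alternate, and let $X$ be the leaves entering dual gates. Consider configurations with one success and all other values *aaci*. Two of them with successes at different gates are distinguished by one failure placed between those gates.

Theorem 4 can be exponentially better than following the gate tree. Let the $n$ causes be the edges of a 3-regular bipartite expander. Give them two effects, each an alternating chain of binary gates. Order the causes by left endpoint in one chain, and by right endpoint in the other.

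The skeleton is $K_{2,n}$, of tree-width 2. The trans-causalization of [6] contains the expander as a minor, so its junction trees have cluster size $2^{\Omega(n)}$. Theorem 4 gives cluster size polynomial in $n$ for fixed domains.

## X. Discussion and Conclusion

### A. Discussion on Representational Issues

Theorems 4 and 5 compare probabilistic hidden variables with negative potentials. For a fixed gate set, polynomial junction trees exist on all skeletons of bounded tree-width in one framework exactly when they exist in the other. This is a worst-case statement about gate sets. Individual networks may still favor one framework, and individual networks over a wild gate set may be easy.

The classification requires deterministic gates with fixed finite domains. It does not cover adders of growing range or logistic CPTs. Determinism enters through the finiteness of the sets of maps, which both the Ramsey argument and Lemma 3 use.

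The constants obtained from Ramsey's theorem are very large, and we make no empirical claim. Specific gate sets can have much smaller test trees, as chain NATs do. We also leave open whether, for logarithmic gate sets and fixed $\kappa$, the exponent of $n$ in the inference time must grow with $w$.

### B. Conclusion

We classified all finite sets of deterministic gates by whether they keep exact inference efficient on skeletons of bounded tree-width. A tame gate set reduces to logarithmically many OR and modular-sum tests, and admits an exact trans-causalization with polynomial junction trees. A wild gate set is #P-hard at tree-width 2, and needs exponential junction trees in the worst case. General NAT models are wild, while chain NAT models are tame.

## Supplementary Materials

### Proof of Lemma 1

(a) The indicator of each value of the leaf is a visible test.

(b) Let $\varphi=\prod_i\varphi_i$ be visible on $Z$. The zero test needs no argument, so assume $\varphi(z^0)\ne0$ for some $z^0$. Let $Z'$ be a zone among the pieces, and fix the leaves outside $Z'$ according to $z^0$. Then $\varphi$ becomes a nonzero constant times $\prod_{i\in Z'}\varphi_i$, and the map of $Z$ depends only on the map of $Z'$. Hence, this partial product is visible on $Z'$. The test $\varphi$ is the product of these partial products.

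(c) Choose a gate $g$ of $Z$ whose removal leaves components of at most $m/2$ nodes. A centroid of $Z$ serves, taking the gate when $m=2$. Remove $g$. If $Z$ has a hole, also remove the lowest common ancestor of $g$ and the hole, which may be $g$ itself. At most five components remain. Each has at most one edge leaving it downward, and is therefore a zone. □

### Proof of Lemma 2

Take a pump that is not tame, and a factor $W=W_1/W_0$ that violates Definition 5. Index a basis of $W$ from 0, and let $E_{ab}$ be the matrix units. We first find $C'$ and combinations such that $(x_a,y_b)$ acts on $W$ as $[a=b]E_{00}$.

Suppose $\dim W\ge2$. Burnside's theorem [19] states that, over an algebraically closed field, an algebra of operators on such a space with no nonzero proper invariant subspace contains all operators. So combinations of configurations of $C$ realize every operator on $W$. Let $C'=CC$, with $X$ the leaves of the upper copy and $Y$ those of the lower copy. Choose $x_a$ to act as $E_{0a}$ and $y_b$ as $E_{b0}$.

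Suppose $\dim W=1$. Since $\chi$ is multiplicative and $s^q$ is idempotent, $\chi(s)\in\Omega$ for each $s\in S_C$. View $\chi$ as a function of configurations of $C$. If it were a product of one-leaf functions, it would be zero or satisfy Eqn. (4), and so be a test. Hence, it is not such a product.

A function that has rank at most one between each leaf and the remaining leaves is a product. So $\chi$ has rank at least two across some partition $(X,Y)$. Row and column combinations give $\chi(x_a,y_b)=[a=b]$. Let $C'=C$.

In either case, let $\xi\in W_1$ represent basis vector 0. Choose a linear form $\mu$ on $U_1$ that vanishes on $W_0$ and has $\mu(\xi)=1$. If $A_j$ is the operator of $(x_{a_j},y_{b_j})$, then
$$\mu(A_1\cdots A_k\,\xi)=\prod_j[a_j=b_j].$$

By Eqn. (1), $\xi$ is a linear combination of vectors $sr$. So it is produced by a combination $\bar r$ on $R'=CR$. The form $\mu$ vanishes on $U_0$, which is the common kernel in $U_1$ of the forms $\lambda\circ s$. Hence, $\mu$ is a linear combination of those forms, and is produced by a combination $\bar o$ on $O'=OC$. Eqn. (2) follows. □

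### Proof of Lemma 3

Since $FF=F$, the common diagonal equals its own square. Its entries are thus 0 or 1. Let $\rho$ count the ones. Every matrix in $F$ has rank at least $\rho$. An idempotent in $F$ has rank equal to its trace, which is $\rho$.

Any $t\in F$ is a product of $|F|+1$ members of $F$. Two prefixes of this product coincide, so some prefix $a$ satisfies $a=ac$ with $c\in F$. Some power $c^j$ is idempotent, and $a=ac^j$. Hence, $t$ has rank at most $\rho$. All members of $F$ therefore have rank exactly $\rho$.

Since $t^2$ and $t$ have equal rank, $t$ is invertible on its image. This restriction has finite order because $F$ is finite, so it is diagonalizable. Its eigenvalues are all 1, so it is the identity. Thus every member of $F$ is a projection.

By equality of ranks, both $usv$ and $uv$ have the image of $u$ and the kernel of $v$. A projection is determined by its image and kernel. □

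### Proof of Lemma 4

Call a configuration $x$ of $X$ *canonical* if it is lexicographically least in its class, with leaves read from left to right. Encode $(T,X,x)$ as a labeled tree, in which the leaves of $X$ are marked and carry their values.

Being canonical means that for every smaller $x'$ there is a $y$ with $f_T(x,y)\ne f_T(x',y)$. This is expressible in monadic second-order logic. By [20], one can construct a deterministic bottom-up tree automaton that accepts exactly the canonical encodings. Let it have $M$ states.

For a zone $Z$, let $c(Z)$ count the distinct restrictions of canonical configurations to $Z$. Then $c(T)$ is the number of classes, which can be made arbitrarily large. Also, $c$ is submultiplicative over partitions of a zone, and is at most $d$ on a leaf.

Descend from the root, always moving to the child whose subtree has the larger $c$. From a node $u$ with $c(T_u)>dM$, proceed to the first $v$ with $c(T_v)<c(T_u)/M$. The context between them has $c>M$, and
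$$c(T_v)\ge\sqrt{c(T_u)/M}.$$
For large $c(T)$, we can therefore choose arbitrarily many nodes on a path, with $c>M$ on the context between any two.

Color each pair of chosen nodes by their types and by a relation on automaton states. The relation contains $(a,b)$ if some configuration of the marked leaves between the nodes takes state $a$ at the lower node to state $b$ at the upper node. Ramsey's theorem gives nodes $u_0,\dots,u_{2M+1}$, from top to bottom, whose pairs all have the same types and the same relation $\sigma$. Let $C$ be the context between $u_M$ and $u_{M+1}$.

For each canonical configuration, choose a state $s$ that repeats among $u_0,\dots,u_M$, and a state $t$ that repeats among $u_{M+1},\dots,u_{2M+1}$. Then $(s,s)$, $(t,s)$, and $(t,t)$ belong to $\sigma$. The part above an occurrence of $s$ supplies $O$ and $p_O$. The subtree at an occurrence of $t$ supplies $R$ and $p_R$.

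Suppose $s\ne t$ for some configuration. Let $p_0,p_1,p_2$ realize $(s,s),(t,s),(t,t)$ on $C$. The configurations in Eqn. (5) are accepted. They are distinct, since their deterministic runs differ.

Otherwise, $s=t$ always. Since $c(C)>M$, two canonical configurations with the same $s$ differ on $C$. In each, $s$ occurs strictly above $u_M$ and strictly below $u_{M+1}$. All the intervening contexts have relation $\sigma$, so each restriction to $C$ extends to a configuration of $CCC$ that takes $s$ to $s$.

Replace $C$ by $CCC$. Use one extension for both $p_0$ and $p_2$, and the other for $p_1$. Again the configurations in Eqn. (5) are accepted and distinct.

Distinct canonical configurations are inequivalent. □

### Proof of Lemma 5

Use the objects of Lemma 4, and call the position of $p_1$ the *step*. Put
$$J=d^d,\qquad L=q\,J!,\qquad m=2J+L+1,\qquad i=J+1 .$$
In $OC^mR$, some configuration $y$ of the unmarked leaves distinguishes steps $i$ and $i+L$. For both steps, the top $J$ copies of $C$ carry $p_0$, and the bottom $J$ copies carry $p_2$.

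Consider the composite maps of the top $0,1,\dots,J$ copies. Two of them coincide. So $y$ has a segment there, of length between 1 and $J$, that can be repeated alongside $p_0$ without changing the effect. Let $\alpha$ be its repetition to length $L$. Obtain $\beta$ in the same way from the bottom $J$ copies and $p_2$.

In each of $\alpha$ and $\beta$, the number of repetitions is a multiple of $q$. Their maps are therefore idempotent when accompanied throughout by $p_0$, and also when accompanied throughout by $p_2$.

Let $y(a,b)$ be $y$ with $a$ copies of $\alpha$ and $b$ copies of $\beta$ inserted at those places. For an integer $t$ and $a,b>|t|$, let $g(t)$ be the effect under $y(a,b)$ with the step at $i+(a+t)L$. We need three facts.

First, $g(t)$ does not depend on $a$ or $b$. The first copy of $\alpha$ lies wholly above the step, and the last copy of $\beta$ lies wholly below it. Raising $a$ or $b$ only repeats an idempotent map.

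Second, $g(0)\ne g(1)$, by the choice of $y$.

Third, $g(t+1)=g(t)$ for all large $t$. The first copy of $\beta$ then lies wholly above the step. Raising both $t$ and $b$ by one repeats its idempotent map.

Let $t^*\ge0$ be the largest integer with $g(t^*)\ne g(t^*+1)$, and put $G(t)=[g(t)=g(t^*)]$. It suffices to treat $k>t^*$. Fix $a+b=6k$, so that the gate tree is fixed and has $O(k)$ leaves.

Consider its cut matrix for the effect value $g(t^*)$. Take the columns $y(a,6k-a)$ with $3k\le a<4k$. For each $a'$ in the same range, subtract the row with step $i+(a'+t^*+1)L$ from the row with step $i+(a'+t^*)L$. The entry in column $a$ is
$$G(a'-a+t^*)-G(a'-a+t^*+1).$$
Both arguments have absolute value below $2k$, so the definition of $g$ applies. The entry is 1 for $a'=a$, and 0 for $a'>a$. This $k\times k$ matrix is triangular and nonsingular. Hence, the cut has rank at least $k$. □
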